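# On the limits of constant control for bilinear systems that are not monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilinear systems in which an open-loop control acts on the diagonal of an irreducible $n\times n$ matrix. For monotone systems, Dhingra, Colombino, Jovanović, Rantzer, and Smith showed that a constant control minimizes the induced power norm. We prove that this result extends to no other sign pattern. Suppose that sign changes of the states cannot make the matrix Metzler, and that the control, which may be scalar, acts differently on different states. Then, for a suitable diagonal, the optimal cost has order $1/\log(1/\varepsilon)$ as the state weight $\varepsilon$ tends to zero, while the cost of stabilizing constant controls stays bounded away from zero. For sufficiently rich inputs, we also determine the infimal growth rate at any given mean control. It is the average of the $\kappa$ largest real parts of the eigenvalues of the averaged system, where $\kappa\in\{1,2,n-1,n\}$ depends only on the sign pattern. The limiting optimal cost is then the value of a convex program. Six fixed inputs are rich enough in every dimension, whereas no two inputs achieve this rate for all irreducible $4\times4$ matrices.

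## 1. Introduction

Models of combination drug therapy lead to systems $\dot x=(A+D(u))x+Bd$ in which the doses $u$ enter through a diagonal matrix. When $A$ is Metzler, natural performance measures are convex in $u$ [1, 2, 3]. Dhingra, Colombino, Jovanović, Rantzer, and Smith [4] used this convexity to show that a constant control minimizes the induced power norm. There is an older counterpart for growth rates: zero-mean variation of the diagonal of a Metzler matrix cannot reduce the top Lyapunov exponent [5], [6, Theorem II.9].

Negative off-diagonal entries appear when a model with competition or inhibition is linearized. Part of the argument in [4] survives, since zero-mean variations around a stabilizing constant control have no first-order effect on the output power under a constant disturbance, whatever the signs in $A$. It is therefore natural to ask how far the optimality of constant controls extends, and what replaces it when it fails.

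Time variation is known to help when off-diagonal entries can be actuated. Zero-mean vibrations of all entries stabilize a nonderogatory matrix exactly when its trace is negative [7]. Sufficient conditions are available for vibrations of network edges [8], and rare rotations can stabilize a planar saddle [9, Section 7]. The closest growth rate formula is due to Bochi and Morris [10, Theorem 3]. They express the smallest growth rate of matrix products, under small but otherwise arbitrary perturbations, through the exterior power at the least index of domination.

In contrast to these works, we allow only a prescribed family of diagonal inputs. We first prove a converse to [4] for irreducible matrices, which holds for any input that distinguishes the states (Theorem 6). Under a richness condition on the inputs, we then find the optimal growth rate for every irreducible matrix (Theorem 7). Between the Perron eigenvalue of [5, 6] and the normalized trace of [7] there are just two other cases. The number of inputs required does not grow with the dimension (Theorem 11).

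Several of our tools have earlier sources. The idea of equalizing exponents by exchanging expanding directions comes from Bochi and Viana [11] and from [10]. Invariant orthants and cones were studied as obstructions to bilinear controllability in [12, 13]. Matrices with Metzler compounds are described in [14], and the six-step sign argument in Lemma 9 is that of Mallory, Raz, Tamon, and Zaslavsky [15, Lemma 16].

The paper proceeds as follows. Section 2 states the problem, and Section 3 proves the converse to [4]. Section 4 derives the optimal growth rate and the associated convex program. Section 5 bounds the number of inputs and gives an example, and Section 6 concludes.

## 2. Preliminaries and problem formulation

This section collects the facts about compound matrices that we need and defines the performance measures.

### 2.1. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\rho$ for the spectral radius. The average of the $j$ largest real parts of the eigenvalues of $X$, counted with multiplicity, is $\mu_j(X)$. The power semi-norm of a signal is given by
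$$
\|v\|_{\rm pow}^2:=\limsup_{t\to\infty}\frac1t\int_0^t|v(s)|^2\,ds,
$$
and its mean is $\lim_{t\to\infty}t^{-1}\int_0^tv(s)\,ds$ when this limit exists.

A matrix is Metzler if its off-diagonal entries are nonnegative. We call $X$ *cooperative* if $SXS$ is Metzler for some diagonal $S$ with entries $\pm1$, and *competitive* if $-X$ is cooperative. Cooperative matrices generate the linear systems that are monotone with respect to an orthant.

The space $\bigwedge^j\mathbb R^n$ has an orthonormal basis $e_Z=e_{i_1}\wedge\dots\wedge e_{i_j}$, where $Z=\{i_1<\dots<i_j\}$. We call $\pm e_Z$ the *coordinate vectors* with index set $Z$. The multiplicative compound $X^{(j)}$ is the matrix of $j\times j$ minors of $X$, with $X^{(0)}=1$. The additive compound is $X^{[j]}=\frac{d}{dt}(e^{tX})^{(j)}|_{t=0}$. The following facts are standard; see [10, 14].

- **(C1)** We have $(XY)^{(j)}=X^{(j)}Y^{(j)}$ and $\rho(X^{(j)})\le\rho(X)^j$. If $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $X$, then $\|X^{(j)}\|=\sigma_1\cdots\sigma_j$. For $1\le j<n$, the second singular value of $X^{(j)}$ is $\sigma_1\cdots\sigma_{j-1}\sigma_{j+1}$.
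- **(C2)** The map $X\mapsto X^{[j]}$ is linear, preserves commutators, and satisfies $\mu_1(X^{[j]})=j\mu_j(X)$. If $\dot\Phi=X(t)\Phi$, then $\frac{d}{dt}\Phi^{(j)}=X(t)^{[j]}\Phi^{(j)}$.
- **(C3)** Let $f$ be a coordinate vector with index set $Z$. Then $f^TX^{[j]}f=\sum_{i\in Z}x_{ii}$. If $f'$ is obtained from $f$ by replacing a factor $e_q$ with $e_p$, $p\notin Z$, in the same position, then $f'^TX^{[j]}f=x_{pq}$. Entries between index sets that differ by more than one replacement are zero.

### 2.2. Problem formulation

We study the system
$$
\dot x=(A+D(u))x+d,\qquad D(u)=\operatorname{diag}(g_1^Tu,\dots,g_n^Tu),\qquad x(0)=0, \tag{1}
$$
where $n\ge2$ and $g_i\in\mathbb R^m$. A control is a bounded measurable open-loop signal. We write $\Phi_u(t,s)$ for the transition matrix and call $u$ *stabilizing* if $\Phi_u(t,0)\to0$. The stabilizing controls that we construct give uniform exponential stability.

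The growth rate and the cost of a control are
$$
\lambda(u):=\limsup_{t\to\infty}\frac1t\log\|\Phi_u(t,0)\|,\qquad
J_\varepsilon(u):=\sup_{\|d\|_{\rm pow}\le1}\left\|\begin{bmatrix}\sqrt\varepsilon\,x\\R^{1/2}u\end{bmatrix}\right\|_{\rm pow}^2,
$$
where $R\succ0$ and $d$ is locally square integrable. Let $J_\varepsilon^\star$ be the infimum of $J_\varepsilon$ over stabilizing controls, and let $J_\varepsilon^{\rm c}$ be the infimum over stabilizing constant controls. An empty infimum is $+\infty$.

This is the cost of [4] with $B=I$ and $Q=\varepsilon I$, except that [4] restricts signals to be almost periodic. Our constructions are periodic, so the upper bounds below also hold in that setting. These weights are invariant under sign changes of the states, so the theorem of [4] covers all cooperative $A$ that admit a stabilizing constant control.

**Assumption 1.** The matrix $A$ is irreducible and the vectors $g_1,\dots,g_n$ are distinct.

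Some condition on the $g_i$ is needed. For instance, $D(u)=-uI$ only multiplies $e^{tA}$ by a scalar.

**Problem 1.** Determine the off-diagonal parts of $A$ for which constant controls are optimal regardless of the diagonal, and find the infimum of $\lambda(u)$ over controls with a given mean.

## 3. Limits of constant control

We first give a condition under which rare pulses reduce the growth rate. We then show that, after a change of diagonal, this condition holds whenever $A$ satisfies Assumption 1 and is not cooperative.

### 3.1. Control by rare pulses

Let $\mathcal S$ be the semigroup of matrices $\Phi_u(t,0)$ with $t\ge0$ and $u$ piecewise constant. We call $j\in\{1,\dots,n-1\}$ *mixing* if, for all nonzero $y,w\in\bigwedge^j\mathbb R^n$, some $P\in\mathcal S$ satisfies $w^TP^{(j)}y<0$. Adding a constant $D(v)$ or a multiple of $I$ to $A$ does not affect this property.

**Lemma 1.** *Let $j$ be mixing. There is a constant $C$ such that, for every matrix $M$, some piecewise constant control of duration and amplitude at most $C$ has a transition matrix $P$ with*
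$$
\|(MPM)^{(j)}\|\le C\,\|M^{(j-1)}\|\,\|M^{(j+1)}\|.
$$

*Proof.* The condition $w^TP^{(j)}y<0$ is open in $(y,w)$. By compactness, finitely many controls suffice to achieve it for all pairs of unit vectors. Given such a pair, change the sign of $w$ if necessary so that $w^Ty\ge0$. By the intermediate value theorem, a truncation of one of these controls gives $w^TP^{(j)}y=0$. All such truncations have bounded duration, amplitude, and $\|P\|$.

Use the singular value decomposition to write $M^{(j)}=\alpha yw^T+N$, where $y,w$ are unit vectors and $\alpha\ge\beta=\|N\|$ are the two largest singular values. Choose $P$ with $w^TP^{(j)}y=0$. The term containing $\alpha^2$ in $M^{(j)}P^{(j)}M^{(j)}$ vanishes, and the other three terms have total norm at most $3\alpha\beta\|P^{(j)}\|$. By (C1), $\alpha\beta=\|M^{(j-1)}\|\|M^{(j+1)}\|$. ∎

**Proposition 2.** *Let $1\le k\le n$ and suppose that $1,\dots,k-1$ are mixing. For every $\bar u\in\mathbb R^m$ and $\delta>0$ there is a constant $C$ with the following property. For each $T\ge C$, some periodic piecewise constant control with mean $\bar u$ satisfies*
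$$
\sup_t|u(t)-\bar u|\le C,\qquad \|u-\bar u\|_{\rm pow}^2\le C/T,
$$
$$
\|\Phi_u(t,s)\|\le e^{CT}e^{(\mu_k(A+D(\bar u))+\delta)(t-s)}\quad\text{for all }t\ge s\ge0. \tag{2}
$$

*Proof.* Absorb $D(\bar u)$ into $A$, so that $\bar u=0$, and write $\mu_j=\mu_j(A)$. For $k=1$ take $u=0$. Now let $k\ge2$.

Set $\ell^0_0=0$ and $\ell_j^0=j\mu_j$ for $1\le j\le k$. Let $j_0,j_1,\dots$ run cyclically through $1,\dots,k-1$. Obtain $\ell^{r+1}$ from $\ell^r$ by replacing entry $j_r$ with the average of its two neighbors.

The errors $\ell_j^r-j\mu_k$ obey the same rule, are nonnegative, and vanish for $j=0$ and $j=k$. If they are at most $H$ before a sweep through $1,\dots,k-1$, induction on $j$ shows that the $j$th error is at most $(1-2^{-j})H$ afterwards. Hence they tend to zero, and we can fix $r_*$ with $\ell_1^{r_*}\le\mu_k+\delta/2$.

We next define controls $u_r$ on finite intervals, with transition matrices $M_r$. Let $u_0=0$ on $[0,T]$. Given $u_r$, let $\pi$ be the pulse supplied by Lemma 1 for $M_r$ and $j_r$. Define $u_{r+1}$ by concatenating $u_r,\pi,u_r,-\pi$. Then
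$$
M_{r+1}=P'M_rPM_r,
$$
where $P$ and $P'$ are bounded independently of $T$. For fixed $r$ and $T\to\infty$, the control $u_r$ has zero integral, bounded amplitude, duration $2^rT+O(1)$, and support of measure $O(1)$. Moreover,
$$
\log\|M_r^{(j)}\|\le2^rT\ell_j^r+o(T),\qquad 0\le j\le k.
$$
For $r=0$ this follows from (C2). The induction step follows from Lemma 1 when $j=j_r$, and from submultiplicativity otherwise.

Let $\tau$ be the duration of $u_{r_*}$. For large $T$ we have $\|M_{r_*}\|\le e^{(\mu_k+\delta)\tau}$. The periodic extension of $u_{r_*}$ has zero mean and squared power semi-norm $O(1/T)$. Any interval consists of whole periods and at most two remainders of length $O(T)$, which gives (2). ∎

The next lemma shows that the obstruction to mixing is an invariant cone.

**Lemma 3.** *Suppose that $j$ is not mixing and that the matrices $P^{(j)}$, $P\in\mathcal S$, have no proper nonzero common invariant subspace. Then they preserve a closed convex cone $K$ that spans $\bigwedge^j\mathbb R^n$ and satisfies $K\cap(-K)=\{0\}$.*

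*If $yw^T\ne0$ is a limit of positive multiples of these matrices, then exactly one sign $s\in\{\pm1\}$ satisfies $sy\in K$. For this sign, $sw^Tx\ge0$ for all $x\in K$.*

*Proof.* Choose nonzero $y_0,w_0$ with $w_0^TP^{(j)}y_0\ge0$ for all $P\in\mathcal S$. Let $K$ be the closed convex cone generated by the vectors $P^{(j)}y_0$. Its span is invariant and nonzero, so it is the whole space. The subspace $K\cap(-K)$ is invariant and orthogonal to $w_0$, so it is zero.

For the last claim, note that $(w^Tx)y\in K$ for all $x\in K$. The function $w^Tx$ is not identically zero on $K$, and it cannot take both signs because $K\cap(-K)=\{0\}$. ∎

### 3.2. Main result

We choose the diagonal so that each state dominates at some value of a scalar input. Switching between these values then detects the signs of the entries of $A$.

**Lemma 4.** *Let Assumption 1 hold and suppose that $A$ is not cooperative. Choose $v$ so that the numbers $\gamma_i=g_i^Tv$ are distinct. For all large $N$, the index $1$ is mixing for $A_N=A-N\operatorname{diag}(\gamma_1^2,\dots,\gamma_n^2)$, and each matrix $A_N+D(2N\gamma_iv)$ satisfies $\mu_1>\mu_2$.*

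*Proof.* We have
$$
A_N+D(2N\gamma_iv)=N\gamma_i^2I+N\Big(N^{-1}A-\operatorname{diag}\big((\gamma_l-\gamma_i)^2\big)_{l=1}^n\Big).
$$
As $N\to\infty$, the matrix in the large parentheses tends to a diagonal matrix with a simple zero eigenvalue and all other eigenvalues negative. For large $N$, it therefore has a simple real eigenvalue strictly to the right of the others. This proves $\mu_1>\mu_2$. The corresponding right and left eigenvectors, normalized to have $i$th entry one, are
$$
y_i=e_i+\frac1N\sum_{l\ne i}\frac{a_{li}\,e_l}{(\gamma_l-\gamma_i)^2}+O(N^{-2}),\qquad
w_i=e_i+\frac1N\sum_{l\ne i}\frac{a_{il}\,e_l}{(\gamma_l-\gamma_i)^2}+O(N^{-2}).
$$
It follows that $w_i^Ty_i\to1$ and that
$$
w_l^Ty_i=\frac{2a_{li}}{N(\gamma_l-\gamma_i)^2}+O(N^{-2}),\qquad l\ne i.
$$
Take $N$ so large that $w_i^Ty_i>0$ and that $w_l^Ty_i$ has the sign of $a_{li}$ whenever $l\ne i$ and $a_{li}\ne0$. Holding the input at $2N\gamma_iv$ for a long time shows that $y_iw_i^T$ is a limit of positive multiples of transition matrices.

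A subspace invariant under all transition matrices is invariant under $D(v)$ and $A_N$. The first property makes it a coordinate subspace, and irreducibility then makes it zero or $\mathbb R^n$. If $1$ were not mixing, Lemma 3 would give signs $s_i$ with $s_ls_iw_l^Ty_i\ge0$. Then $s_ls_ia_{li}\ge0$ for all $l\ne i$, and $A$ would be cooperative. ∎

Rare pulses use little power but allow large transients. We now show that the exponential trade-off in Proposition 2 cannot be improved.

**Lemma 5.** *Suppose that $\mu_1(A)>0$. There is $c>0$ such that, for all sufficiently small $\varepsilon$,*
$$
J_\varepsilon^{\rm c}\ge c,\qquad J_\varepsilon^\star\ge\frac{c}{\log(1/\varepsilon)}.
$$
*If also $\mu_k(A)<0$ and $1,\dots,k-1$ are mixing, then periodic stabilizing controls achieve $J_\varepsilon(u)=O(1/\log(1/\varepsilon))$.*

*Proof.* By continuity of eigenvalues, stabilizing constant controls are bounded away from zero. This gives the first bound.

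For the second, choose $a\in(0,\mu_1(A))$ that is not the real part of an eigenvalue of $A$. The inertia theorem [16] gives a symmetric $H$ such that $(A-aI)^TH+H(A-aI)\succ0$ and $\xi^TH\xi>0$ for some unit vector $\xi$. Thus $F=e^A$ satisfies
$$
F^THF\succ e^{2a}H. \tag{3}
$$
By Gronwall's inequality, there are $\eta,C_0>0$ with the following property. If $\int_t^{t+1}|u|^2\le\eta$, then $F=\Phi_u(t+1,t)$ satisfies (3), and $\|\Phi_u(s,s')\|\le C_0$ for all $s,s'\in[t,t+1]$.

Suppose that $\|u\|_{\rm pow}^2\le p$, with $p$ small. Divide the time axis into blocks of length $N=\lfloor\eta/(2p)\rfloor$. Call a block good if the integral of $|u|^2$ over it is at most $\eta$. Good blocks have lower density at least $1/2$.

For each good block $[t_0,t_0+N]$, set
$$
d(t)=\pm C_0^{-1}\Phi_u(t,t_0+1)\xi,\qquad t_0\le t\le t_0+1,
$$
and set $d=0$ elsewhere. Then $|d|\le1$. The response to this piece of $d$ alone equals $\pm\xi/C_0$ at time $t_0+1$. By (3), its squared norm at time $t_0+N$ is at least a constant times $e^{2aN}$. The bound $C_0$ on the last unit interval then shows that its energy over the block is at least $c_1e^{2aN}$.

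Choose the signs successively so that, over each good block, this response has nonnegative inner product with the response to all earlier pieces. Then
$$
\|x\|_{\rm pow}^2\ge\frac{c_1e^{2aN}}{2N}\ge e^{c_2/p}
$$
for small $p$, where $c_1,c_2>0$ do not depend on $u$ or $p$. Take $p=c_2/\log(1/\varepsilon)$. Every control then has either $\|u\|_{\rm pow}^2>p$ or $J_\varepsilon(u)\ge1$. Since $R\succ0$, the second bound follows.

For the upper bound, apply Proposition 2 with $\bar u=0$ and $\delta=-\mu_k(A)/2$. Young's convolution inequality and (2) give
$$
J_\varepsilon(u)\le\varepsilon\,\delta^{-2}e^{2CT}+C\|R\|/T.
$$
Now take $T=\log(1/\varepsilon)/(4C)$. ∎

**Theorem 6.** *Let Assumption 1 hold and suppose that $A$ is not cooperative. There is a diagonal matrix $\Delta$ such that system (1), with $A+\Delta$ in place of $A$, satisfies*
$$
J_\varepsilon^{\rm c}\ge c,\qquad \frac{c}{\log(1/\varepsilon)}\le J_\varepsilon^\star\le\frac{C}{\log(1/\varepsilon)}
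$$
*for some $c,C>0$ and all sufficiently small $\varepsilon$. Periodic controls achieve the upper bound.*

*Proof.* Take $v$ and $N$ from Lemma 4. Choose $\sigma$ so that
$$
A+\Delta:=A_N+D(2N\gamma_1v)-\sigma I
$$
satisfies $\mu_1>0>\mu_2$. The index $1$ is still mixing, so Lemma 5 applies with $k=2$. ∎

Under Assumption 1, the cooperative sign patterns covered by [4] are thus the only ones for which constant controls are optimal regardless of the diagonal. For every other pattern, they are not even optimal up to a constant factor. If the system in Theorem 6 has a stabilizing constant control, the ratio $J_\varepsilon^{\rm c}/J_\varepsilon^\star$ has order exactly $\log(1/\varepsilon)$.

**Remark 1.** Theorem 6 also holds for nonnegative doses. Choose $v$ with positive entries and label the states so that $\gamma_1$ is smallest. After the shift by $\Delta$, the proof of Lemma 4 needs only the inputs $2N(\gamma_i-\gamma_1)v\ge0$. We may restrict $\mathcal S$ to these values and omit the pulses $-\pi$ in Proposition 2, whose only purpose is to correct the mean.

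## 4. Optimal growth rate

In this section the diagonal of $A$ is arbitrary, and we solve the second part of Problem 1 for sufficiently rich inputs.

For $n\ge3$, call $A$ a *negative ring* if, after permuting the states and changing their signs,
$$
a_{i,i+1},\,a_{i+1,i}\ge0\quad(1\le i<n),\qquad a_{1n},\,a_{n1}\le0,
$$
and all other off-diagonal entries vanish. Define $\kappa$ by the first applicable case:
$$
\kappa:=\begin{cases}
1,&A\text{ is cooperative},\\
2,&A\text{ is a negative ring},\\
n-1,&A\text{ is competitive},\\
n,&\text{otherwise},
\end{cases}
\qquad\quad \mu(v):=\mu_\kappa(A+D(v)).
$$
The index $\kappa$ depends only on the signs of the off-diagonal entries.

A set $Z\subset\{1,\dots,n\}$ is *selectable* if some $v$ satisfies $g_i^Tv>g_l^Tv$ for all $i\in Z$ and $l\notin Z$. We call $D$ *rich* if the following holds for $h=1$ and $h=2$. For every set $W$ of $2h$ states and every $0\le l\le n-2h$, there is a set $L$ of $l$ states outside $W$ such that
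$$
L\cup Y\text{ is selectable for every }Y\subset W\text{ with }|Y|=h.
$$
For example, $D(u)=-\operatorname{diag}(u)$ is rich. Section 5 gives an example with only six inputs.

**Theorem 7.** *The function $\mu$ is convex, and every control with mean $\bar u$ satisfies $\lambda(u)\ge\mu(\bar u)$. If $A$ is irreducible and $D$ is rich, then for every $\bar u$,*
$$
\inf\{\lambda(u):u\text{ has mean }\bar u\}=\mu(\bar u). \tag{4}
$$
*In that case, for each $\delta>0$, a rate of at most $\mu(\bar u)+\delta$ is achieved by periodic controls with mean $\bar u$, a common amplitude bound, and arbitrarily small $\|u-\bar u\|_{\rm pow}$.*

The proof rests on two lemmas. The first applies the averaging inequality of [5, 6] to a compound matrix. We include its short derivation to cover measurable controls.

**Lemma 8.** *The function $\mu$ is convex. For every control and every $t>0$,*
$$
\rho(\Phi_u(t,0))\ge e^{t\mu(\bar u_t)},\qquad \bar u_t:=\frac1t\int_0^tu(s)\,ds. \tag{5}
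$$

*Proof.* We first check that $A^{[\kappa]}$ is cooperative. This is immediate for $\kappa=1$ and $\kappa=n$. For a negative ring in the displayed form, (C3) shows that $A^{[2]}$ is Metzler. In the basis $(-1)^ie_{\{1,\dots,n\}\setminus\{i\}}$, the off-diagonal part of $A^{[n-1]}$ is that of $-A^T$. Hence
$$
A^{[n-1]}\text{ is cooperative if and only if }A\text{ is competitive}. \tag{6}
$$

The largest real part of the eigenvalues of a Metzler matrix is convex in its diagonal [17]. Since $D(v)^{[\kappa]}$ is diagonal and $\kappa\mu(v)=\mu_1(A^{[\kappa]}+D(v)^{[\kappa]})$, the function $\mu$ is convex.

After sign changes, the compound system on $[0,t]$ has the form $\dot y=(M+\Delta(s))y$. Here $M$ is Metzler, $\mu_1(M)=\kappa\mu(\bar u_t)$, and $\Delta$ is diagonal with zero integral. Let $\Psi$ be its transition matrix over $[0,t]$. By (C1), it suffices to prove $\rho(\Psi)\ge e^{t\mu_1(M)}$.

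By continuity, we may assume that $M$ has positive off-diagonal entries. Let $\xi$ and $\eta$ be its positive right and left Perron vectors, with $\eta^T\xi=1$. The numbers $F_{il}=\eta_iM_{il}\xi_l$ have $i$th row sum and $i$th column sum both equal to $\mu_1(M)\eta_i\xi_i$. For a positive solution $y$, put $z_i=y_i/\xi_i$. The inequality $r\ge1+\log r$, which is an equality for the diagonal terms, gives
$$
\begin{aligned}
\frac{d}{ds}\sum_i\eta_i\xi_i\log y_i-\sum_i\eta_i\xi_i\Delta_{ii}
&=\sum_{i,l}F_{il}\frac{z_l}{z_i}\\
&\ge\sum_{i,l}F_{il}(1+\log z_l-\log z_i)=\mu_1(M).
\end{aligned}
$$
Take $y(0)$ to be the Perron vector of $\Psi$ and integrate over $[0,t]$. This yields $\log\rho(\Psi)\ge t\mu_1(M)$. ∎

**Lemma 9.** *If $A$ is irreducible and $D$ is rich, then every index $1\le j<\kappa$ is mixing.*

*Proof.* We first verify the subspace condition of Lemma 3. Richness makes all proper subsets of size $1$, $2$, or $n-1$ selectable. In particular, the $g_i$ are distinct. The differences $g_p-g_q$, $p\ne q$, are also distinct. Otherwise we would have $g_p+g_s=g_q+g_r$ with $\{p,s\}$ disjoint from $\{q,r\}$, and $\{p,s\}$ would not be selectable.

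Let $U$ be invariant under all $P^{(j)}$, $P\in\mathcal S$. By (C2), the set $\mathfrak g=\{X:X^{[j]}U\subset U\}$ is a Lie algebra containing $A$ and every $D(v)$. Choose $v$ so that the numbers $(g_p-g_q)^Tv$, $p\ne q$, are distinct and nonzero. They are the eigenvalues of $X\mapsto[D(v),X]$ on the matrices $e_pe_q^T$, and this map annihilates diagonal matrices. Applying polynomials in this map to $A$ gives $a_{pq}e_pe_q^T\in\mathfrak g$ for $p\ne q$.

Since $A$ is irreducible, commutators along directed paths yield all $e_pe_q^T$ with $p\ne q$. These generate $\mathfrak{sl}_n(\mathbb R)$, which acts irreducibly on $\bigwedge^j\mathbb R^n$. Thus $U$ is zero or the whole space.

Now suppose that $j$ is not mixing, and take $K$ from Lemma 3. We show that $\kappa\le j$. Let $f$ be a coordinate vector whose index set is selected by $v$. We have
$$
e^{tD(v)}=\lim_{\tau\downarrow0}e^{\tau(A+D(tv/\tau))},
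$$
and $(e^{tD(v)})^{(j)}$, divided by its largest entry, tends to $ff^T$ as $t\to\infty$. Lemma 3 therefore assigns a sign $s(f)$ to $f$, with $s(-f)=-s(f)$.

Suppose that $f$ and $f'$ have selectable index sets and that $f'$ is obtained from $f$ by replacing $e_q$ with $e_p$. The function $s(f)s(f')f'^T(e^{tA})^{(j)}f$ is nonnegative for $t\ge0$ and vanishes at $t=0$. Differentiating, and then exchanging $f$ and $f'$, gives
$$
s(f)s(f')a_{pq}\ge0,\qquad s(f)s(f')a_{qp}\ge0. \tag{7}
$$
If $j=1$ or $j=n-1$, all index sets are selectable. Then (7) makes $A^{[j]}$ cooperative, and $\kappa\le j$ follows from the definition of $\kappa$ and (6).

It remains to treat $2\le j\le n-2$. Richness with $h=1$ and (7) imply $a_{pq}a_{qp}\ge0$ for all $p\ne q$. Join $p$ and $q$ by an undirected edge when either entry is nonzero, and give the edge the sign of that entry. The resulting graph is connected.

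Suppose that a vertex $c$ has three distinct neighbors $p,q,r$. Take $L$ of size $j-2$ from the richness condition for $W=\{c,p,q,r\}$, and abbreviate $e_a\wedge e_b\wedge e_L$ by $[ab]$. Consider the sequence
$$
[pq],\ [cq],\ [rq],\ [rc],\ [rp],\ [cp],\ [qp].
$$
By (7), each step multiplies $s$ by the sign of the edge used. Each of the edges $cp$, $cq$, and $cr$ is used twice, so $s([qp])=s([pq])$. This contradicts $[qp]=-[pq]$.

The graph is therefore a path or a cycle. Number the states along it and change their signs so that the edges $\{i,i+1\}$ are positive. If the edge $\{1,n\}$ is absent or positive, $A$ is cooperative. Otherwise $A$ is a negative ring. In both cases $\kappa\le2\le j$. ∎

*Proof of Theorem 7.* Lemma 8 gives convexity, and letting $t\to\infty$ in (5) gives the lower bound. The remaining claims follow from Lemma 9 and Proposition 2 with $k=\kappa$. ∎

As a consequence, the reduction to a finite-dimensional convex problem survives without monotonicity in the limit of small state weight.

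**Corollary 10.** *Let $A$ be irreducible and $D$ rich. A stabilizing control exists if and only if $\mu(v)<0$ for some $v$. In that case $J_\varepsilon^\star\ge J_0$ for all $\varepsilon>0$, and*
$$
\lim_{\varepsilon\downarrow0}J_\varepsilon^\star=J_0:=\min\{v^TRv:\mu(v)\le0\}. \tag{8}
$$

*Proof.* If $u$ is stabilizing, (5) gives $\mu(\bar u_t)<0$ for large $t$. By Jensen's inequality, $t^{-1}\int_0^tu^TRu\ge\bar u_t^TR\bar u_t\ge J_0$, and hence $J_\varepsilon(u)\ge J_0$.

Conversely, suppose that $\mu(v)<0$. Theorem 7 gives exponentially stabilizing periodic controls with $\|R^{1/2}u\|_{\rm pow}^2$ arbitrarily close to $v^TRv$. Each has a finite gain from $d$ to $x$, so $\limsup_{\varepsilon\downarrow0}J_\varepsilon^\star\le v^TRv$. By convexity, $\{\mu<0\}$ is dense in $\{\mu\le0\}$, which proves (8). ∎

**Remark 2.** Evaluating $\mu$ requires only the eigenvalues of an $n\times n$ matrix. If $\kappa=n$ and $g=\sum_ig_i\ne0$, the constraint in (8) is linear and $J_0=(\max\{\operatorname{tr}A,0\})^2/(g^TR^{-1}g)$.

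## 5. Therapy with few drugs

In drug therapy models, $m$ is the number of drugs and $n$ may be much larger. We now show that (4) does not require $m$ to grow with $n$.

### 5.1. The number of inputs

**Theorem 11.**

*(a) For every $n\ge2$, the operator $D$ with $g_i=-(i,i^2,\dots,i^6)^T$ is rich. Hence it satisfies (4) for every irreducible $A$.*

*(b) If $n=4$ and $m\le2$, then for every $D$ there is an irreducible $A$ for which (4) fails at $\bar u=0$.*

*Proof.* (a) We use the polynomial argument familiar from cyclic polytopes [18]. Place $1,\dots,n$ in order on a circle. If $Z$ is a union of at most three arcs, membership in $Z$ changes at most six times along $1,\dots,n$. Some polynomial of degree at most six is then positive on $Z$ and negative at the other indices. Its constant term does not affect the ordering of its values, so $Z$ is selectable.

For $W=\{p,q\}$, let $L$ consist of the first $l$ other indices. Then $L\cup\{p\}$ is an initial interval with $q$ deleted and $p$ added, so it has at most three arcs. The same holds for $L\cup\{q\}$.

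Now let $W=\{w_1,w_2,w_3,w_4\}$, listed clockwise. Let $G_i$ be the possibly empty gap between $w_i$ and $w_{i+1}$, where $w_5=w_1$. List the elements of $G_1,G_3,G_2,G_4$ in this order, going clockwise within each gap, and let $L$ consist of the first $l$ elements. For a two-element set $Y\subset W$, there are four cases.

1. If $L\subset G_1$, then $L\cup Y$ is an arc and two points.
2. If $L$ ends in $G_3$, then $L\cup Y$ is the union of the arcs $G_1\cup(Y\cap\{w_1,w_2\})$, $(L\cap G_3)\cup(Y\cap\{w_3\})$, and $Y\cap\{w_4\}$.
3. If $L$ ends in $G_2$, then $L\cup Y$ is the union of the arcs $G_1\cup(Y\cap\{w_1,w_2\})$, $G_3\cup(Y\cap\{w_3,w_4\})$, and $L\cap G_2$.
4. If $L$ ends in $G_4$, then the complement of $L\cup Y$ is an arc and two points.

In each case $L\cup Y$ has at most three arcs and is selectable.

(b) Translating all $g_i$ by the same vector does not change $\lambda(u)$ when $u$ has zero mean. By Radon's theorem, four points in the plane can be split into two sets whose convex hulls meet. After translation and relabeling, one of the two cases below therefore holds. In each, we choose an irreducible $A$ with $a_{pq}a_{qp}<0$ for some pair, so that $\kappa=4$ and $\mu(0)=\operatorname{tr}A/4$.

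*Case 1: $g_4=0=\sum_{i\le3}\alpha_ig_i$, where $\alpha_i\ge0$ and $\sum_i\alpha_i=1$.* Let $a_{il}=1$ for $i,l\le3$, let $a_{41}=-a_{14}=1/8$, and let the other entries vanish. Consider the unforced solution starting at $(1,1,1,0)$. Put $G=\prod_{i\le3}x_i^{\alpha_i}$ and $\Sigma=x_1+x_2+x_3$.

As long as $x_1,x_2,x_3>0$ and $|x_4|<G$, we have $G\le\Sigma$ and $\dot x_i\ge(g_i^Tu)x_i+\frac78\Sigma$ for $i\le3$. The arithmetic-geometric mean inequality gives
$$
\dot G\ge\tfrac78\Sigma\,G\sum_{i\le3}\frac{\alpha_i}{x_i}\ge\tfrac78\Sigma,\qquad |\dot x_4|\le\tfrac18\Sigma.
$$
Thus these conditions persist for all time, and $\dot G\ge\frac78G$. Hence $\lambda(u)\ge7/8>3/4=\mu(0)$.

*Case 2: $\alpha g_1+(1-\alpha)g_2=0=\beta g_3+(1-\beta)g_4$, where $\alpha,\beta\in[\frac12,1)$.* Put $c=1-\max\{\alpha,\beta\}$. Let $a_{12}=a_{21}=a_{34}=a_{43}=1$, let $a_{13}=-a_{31}=c/2$, and let the other entries vanish. Define the continuous functions
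$$
V_1=\operatorname{sgn}(x_1x_2)|x_1|^{2\alpha}|x_2|^{2-2\alpha},\qquad
V_3=\operatorname{sgn}(x_3x_4)|x_3|^{2\beta}|x_4|^{2-2\beta},
$$
and let $V=V_1+V_3$.

Where no coordinate vanishes, put $r=|x_2/x_1|$ and $\omega_1=|x_1|(r^{3-2\alpha}+r^{1-2\alpha})^{1/2}$. Define $\omega_3$ in the same way from $x_3,x_4,\beta$. The exponents $0$, $2-2\alpha$, and $4-4\alpha$ all lie in $[1-2\alpha,3-2\alpha]$, so
$$
|x_1|\le\omega_1,\qquad |V_1|\le\omega_1^2,\qquad r^{2-2\alpha}|x_1|\le\omega_1.
$$
The analogous bounds hold for $\omega_3$. The control cancels from the derivative along unforced solutions, and
$$
\dot V_1=V_1\Big(2\alpha\frac{x_2+cx_3/2}{x_1}+2(1-\alpha)\frac{x_1}{x_2}\Big)\ge2c\,\omega_1^2-c\,\omega_1\omega_3.
$$
Adding the corresponding inequality for $V_3$ gives $\dot V\ge c(\omega_1^2+\omega_3^2)\ge cV$.

For a piecewise constant control and a generic initial state, the coordinates are piecewise analytic and have finitely many zeros on bounded intervals. Therefore $V(x(t))\ge e^{ct}V(x(0))$. By continuity and $L_1$ approximation of the control on $[0,t]$, this holds for all initial states and controls. Since $V\le|x|^2$ and $V$ takes positive values, $\lambda(u)\ge c/2>0=\mu(0)$. ∎

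Richness is certified by finitely many strict inequalities, so part (a) also holds for small perturbations of the stated $D$.

### 5.2. An example

The example in [4] is a chain of ten mutants with a weak link from the last to the first. We give the states distinct growth rates, add a second weak link, and allow both links to be inhibitory. Thus let $n=10$ and
$$
a_{ii}=2-i,\qquad a_{i+1,i}=1,\qquad a_{1,10}=c\ne0,\qquad a_{31}=b,
$$
with all other entries zero. Use the six inputs of Theorem 11. As $(b,c)\to0$, the eigenvalues of $A$ tend to $1,0,\dots,-8$, and all four cases of Theorem 7 occur.

| Links | Sign pattern | $\kappa$ | Limit of the infimal zero-mean growth rate |
|---|---|---|---|
| $c>0,\ b\ge0$ | cooperative | $1$ | $1$ |
| $c<0,\ b=0$ | negative ring | $2$ | $1/2$ |
| $c>0,\ b<0$ | competitive | $9$ | $-3$ |
| $c<0,\ b\ne0$ | none of these | $10$ | $-7/2$ |

To check the classification, note that the directed cycles have lengths $10$ and $9$ and weights $c$ and $bc$. When $b\ne0$, state $1$ has three neighbors, which excludes a ring. In the third row, alternating the signs of the states makes $-A$ Metzler.

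Fix small $b$ and $c$. In the first two rows, Corollary 10 keeps the optimal cost bounded away from zero. In the last two, Lemmas 5 and 9 show that $J_\varepsilon^\star$ has order $1/\log(1/\varepsilon)$, while $J_\varepsilon^{\rm c}$ stays bounded away from zero. A single arbitrarily weak inhibitory link can therefore make constant dosing worse than periodic dosing by an unbounded factor.

## 6. Concluding remarks

For irreducible systems whose inputs distinguish the states, monotonicity marks the exact limit of the sign patterns for which constant controls are always optimal. With rich inputs, the infimal growth rate is given by one of four spectral averages, and the limiting cost is the value of a convex program.

Two questions remain open. We have not determined $J_\varepsilon^\star$ at a fixed positive $\varepsilon$ for systems that are not monotone. Also, the least number of inputs for which, in every dimension, one operator $D$ satisfies (4) for all irreducible matrices lies between three and six, and we do not know its exact value.

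## References

[1] P. Colaneri, R. H. Middleton, Z. Chen, D. Caporale, and F. Blanchini, Convexity of the cost functional in an optimal control problem for a class of positive switched systems, *Automatica* 50 (2014).

[2] A. Rantzer and B. Bernhardsson, Control of convex-monotone systems, *Proc. IEEE Conference on Decision and Control*, 2014.

[3] N. K. Dhingra, M. Colombino, and M. R. Jovanović, Structured decentralized control of positive systems with applications to combination drug therapy and leader selection in directed networks, arXiv:1712.10128.

[4] N. K. Dhingra, M. Colombino, M. R. Jovanović, A. Rantzer, and R. S. Smith, On the optimal control problem for a class of monotone bilinear systems, arXiv:1611.09984.

[5] V. Hutson, W. Shen, and G. T. Vickers, Estimates for the principal spectrum point for certain time-dependent parabolic operators, *Proc. Amer. Math. Soc.* 129 (2001).

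[6] J. Mierczyński, Estimates for principal Lyapunov exponents: A survey, arXiv:1406.0992.

[7] S. M. Meerkov, Principle of vibrational control: Theory and applications, *IEEE Trans. Automat. Control* 25 (1980).

[8] Y. Qin, F. Pasqualetti, D. S. Bassett, and M. van Gerven, Vibrational control of complex networks, arXiv:2408.08263.

[9] H. M. Rodrigues, J. Solà-Morales, and G. K. Nakassima, Stability problems in non autonomous linear differential equations in infinite dimensions, arXiv:1906.04642.

[10] J. Bochi and I. D. Morris, Continuity properties of the lower spectral radius, arXiv:1309.0319.

[11] J. Bochi and M. Viana, The Lyapunov exponents of generic volume-preserving and symplectic maps, *Ann. of Math.* 161 (2005).

[12] Yu. L. Sachkov, On invariant orthants of bilinear systems, *J. Dyn. Control Syst.* 4 (1998).

[13] O. G. do Rocio, L. A. B. San Martin, and A. J. Santana, Invariant cones and convex sets for bilinear control systems and parabolic type of semigroups, *J. Dyn. Control Syst.* 12 (2006).

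[14] E. Weiss and M. Margaliot, A generalization of linear positive systems with applications to nonlinear systems: Invariant sets and the Poincaré–Bendixson property, arXiv:1902.01630.

[15] D. Mallory, A. Raz, C. Tamon, and T. Zaslavsky, Which exterior powers are balanced?, arXiv:1301.0973.

[16] A. Ostrowski and H. Schneider, Some theorems on the inertia of general matrices, *J. Math. Anal. Appl.* 4 (1962).

[17] J. E. Cohen, Convexity of the dominant eigenvalue of an essentially nonnegative matrix, *Proc. Amer. Math. Soc.* 81 (1981).

[18] D. Gale, Neighborly and cyclic polytopes, *Proc. Sympos. Pure Math.* 7 (1963).
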